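\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Learning two-dimensional quantum Gibbs states optimally\\ with single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

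\begin{document}
\maketitle

\begin{abstract}
A lattice Hamiltonian can be recovered from nearly the minimum number of copies of its Gibbs state at any temperature. Beyond one dimension and outside the high-temperature regime, however, the known protocols with this guarantee run adaptively chosen entangling circuits on the copies. We show that in two dimensions no quantum circuit is needed. At every fixed temperature, all coefficients of a finite-range Hamiltonian on $n$ qubits can be learned to additive error $\epsilon$, with failure probability $\delta$, from $N=O(\epsilon^{-2}\log(n/\delta))$ copies. Every qubit undergoes the same fixed single-qubit measurement, and the outcomes are processed classically in time $O(nN)$. The number of copies matches the lower bound for arbitrary measurements up to a constant factor. No decay of correlations is assumed, and known depolarizing noise of any fixed rate below one is tolerated. The proof rests on an area law for Pauli expansions: in equilibrium, and under any boundary condition, an observable on a square can be exchanged for one whose cost under single-qubit measurements is exponential only in the perimeter.
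\end{abstract}

\tableofcontents

\section{Introduction}

Much of what is known about the interactions in a material is inferred from its behaviour in equilibrium. Quantum simulators sharpen this inference problem, because they return snapshots in which each particle is read out separately. Many of them are planar arrays, and their most interesting regime is cold and strongly correlated. One would like to know how much such snapshots reveal about the underlying Hamiltonian.

In the standard formulation, a learner receives independent copies of
\begin{equation}
\rho=\frac{e^{-\beta H}}{\tr e^{-\beta H}},\qquad H=\sum_{\gamma\in\Gamma}h_\gamma P_\gamma,\qquad h_\gamma\in[-1,1].
\end{equation}
The inverse temperature $\beta$ and the Pauli strings $P_\gamma$ are known, and every $h_\gamma$ must be estimated to error $\epsilon$. Chen, Anshu and Nguyen~\cite{CAN} solved this problem on lattices of any fixed dimension with $e^{\mathrm{poly}(\beta)}(\beta\epsilon)^{-2}\,\mathrm{polylog}(1/\epsilon)\log(n/\delta)$ copies, and Yang~\cite{Yang} reduced the temperature factor to $e^{O(\beta)}$. Both protocols need a quantum computer that acts on the copies. They simulate the dynamics of a candidate Hamiltonian on patches that grow with $\beta$ and $\log(1/\epsilon)$, and they change the circuit whenever the candidate improves.

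For single-qubit measurements the optimal rate is known at high temperature~\cite{HKT} and, very recently, for spin chains~\cite{KG}. Both proofs rely on decaying correlations. Two dimensions is the first case with thermal phase transitions, and there the efficient algorithms that use only Pauli data need $\mathrm{poly}(n,\epsilon^{-O(\beta^2)})$ copies~\cite{BLMT,Nar}. The first open problem in~\cite{CAN} asks whether measurements on $O(1)$ sites can be near-optimal in samples and time, and suggests that entangling about $\beta^D$ qubits may be unavoidable in dimension $D$. We study the strongest form of that question.
\begin{center}
\emph{At low temperature, can fixed single-qubit measurements achieve the optimal learning rate?}
\end{center}
We prove that they can in the plane.

\begin{thm}[Optimal learning with single-qubit measurements]\label{thm:main}
Fix a range $r_0$, a bound $\beta_0$, and an informationally complete single-qubit POVM. Let $H$ act on $n$ qubits placed in $\Z^2$, with distinct non-identity Pauli terms of diameter at most $r_0$. Let $0<\beta\le\beta_0$ and $0<\epsilon,\delta\le1/2$. Measure every qubit of
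\[
N=O\!\left(\frac{\log(n/\delta)}{\beta^2\epsilon^2}\right)
\]
copies of $\rho$ with the POVM. From the outcomes, a classical algorithm running in time $O(nN)$ returns all $h_\gamma$ to additive error $\epsilon$ with probability at least $1-\delta$. The implied constants depend only on $r_0$, $\beta_0$ and the POVM.
\end{thm}

The algorithm and its analysis are in Section~\ref{sec:protocol}. The POVM may be a random Pauli measurement, possibly preceded by depolarizing noise of a known rate below one. Several qubits per site, slabs of bounded thickness and periodic boundaries are covered, since rescaling and folding place them in $\Z^2$ with bounded range.

Haah, Kothari and Tang~\cite{HKT} showed that
\begin{equation}
\Omega\!\left(\frac{e^{\beta}}{\beta^2\epsilon^2}\log\frac n\delta\right)
\end{equation}
copies are necessary under arbitrary measurements, already for disjoint pairs of qubits. At each fixed temperature, Theorem~\ref{thm:main} is therefore optimal in $n$, $\epsilon$ and $\delta$, and its running time is linear in the length of the measurement record. Compared with the two-dimensional case of~\cite{CAN,Yang}, it removes the entangling gates, the adaptivity and the $\mathrm{polylog}(1/\epsilon)$ factors. Those works remain stronger in two respects. They cover dimensions $D\ge3$, and their dependence on $\beta$ is far better than the one our proof gives, which we do not track.

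The mechanism behind the theorem also gives a structural statement. Let $\B_r$ be the square of radius $r$ around a point $x$. Let $w(P)$ be the least number of lattice points that must be added to $\{x\}$ to form a connected set containing the support of the Pauli string $P$.

\begin{thm}[Area law for Pauli data]\label{thm:area}
Fix $r_0,\beta_0$ and $\lambda,\nu\ge1$. There is a constant $C$ with the following property. Let $\rho,\rho'$ be the Gibbs states at $\beta\le\beta_0$ of two Hamiltonians as in Theorem~\ref{thm:main} whose terms inside $\B_R$ coincide. Then for every $r\ge1$ their marginals on $\B_r$ satisfy
\[
\|\rho_{\B_r}-\rho'_{\B_r}\|_1\le e^{Cr}\Big(\max_P\lambda^{-w(P)}\big|\tr[(\rho-\rho')P]\big|+e^{-\nu R}\Big).
\]
\end{thm}

For general states the prefactor would be $e^{\Theta(r^2)}$. Here the two states may even lie in different thermal phases.

\subsection{The protocol and key ideas}

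We absorb $\beta$ into the coefficients and write $\theta=\beta h$. A guess $g$ has Hamiltonian $G=\sum_\gamma g_\gamma P_\gamma$.

\subsubsection{An observable that reports the error of a guess}

For each term $\gamma_0$, a variant of the identifiability equation of~\cite{CAN} gives a quasi-local observable $F^g$ with
\[
\tr[\rho F^g]=(\theta-g)_{\gamma_0}\pm(\text{small constant})\cdot\|\theta-g\|_\infty .
\]
If these expectations were available, adding them to $g$ would halve its error. Two obstacles stand in the way.
\begin{enumerate}
\item The part of $F^g$ that reaches radius $r$ has norm $e^{-O(r\log r)}$ at best, whereas estimating a general operator on $\B_r$ from single-qubit outcomes costs $e^{\Theta(r^2)}$. Expanding in nested commutators does not help, because such series can diverge in two dimensions~\cite{Bouch}.
\item Even if a cheaply measurable substitute exists, a classical computer must find it without manipulating matrices of dimension $e^{\Theta(r^2)}$.
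\end{enumerate}

\subsubsection{Trading area for perimeter}

\noindent\textbf{A formal identity.} We may change $F^g$ by any operator whose expectation vanishes in equilibrium for $G$ under all distant boundary conditions. Let $G'$ be $G$ without the $O(r)$ terms that cross the boundary of $\B_r$. Let $E$ average the interior of $\B_r$ over its own Gibbs state, and put $U=e^{G'}e^{-G}$. An operator $O$ on $\B_r$ then has the same thermal expectation as $U^{-1}E(UO)$. If $U$ had a convergent expansion around the boundary, the new operator would cost only $e^{O(r)}$. At low temperature it need not have one.

\medskip
\noindent\textbf{A convergent replacement.} We filter $U$ and $U^{-1}$ in frequency, in a way that keeps the identity exact. We then approximate the filtered operators by combinations of very short real-time evolutions. This splits $O$ into a part of cost $e^{O(r)}$, a part of zero mean, and a remainder of norm $e^{-r}\|O\|$ that extends slightly beyond $\B_r$. The remainder is split again on larger squares, and so on. Lieb--Robinson tails decay faster than every exponential in $r$, while the costs grow at one fixed exponential rate, so the total cost is finite. This comparison is where two dimensions is essential.

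\subsubsection{Finding the observable by convex programming}

The construction above is used only to prove existence. To reach accuracy $\eta$, the algorithm works in a square whose radius is a small multiple of $\log(1/\eta)$. The influence of the exterior on this square is spanned by a list of boundary sources whose length is a small power of $1/\eta$. Having zero mean under all of them is a set of linear constraints, and their coefficients can be computed by recursively bisecting the square. A convex program then selects an observable that obeys these constraints, has bounded cost, and responds to the desired coefficient. One data set serves all rounds.

\subsection{Prior work}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Setting & Copies & Time & Measurement\\
\midrule
Theorem~\ref{thm:main} & 2D & $O(\epsilon^{-2}\log n)$ & $O(n\epsilon^{-2}\log n)$ & single-qubit\\
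\cite{CAN,Yang} & lattices & $\widetilde O(\epsilon^{-2}\log n)$ & $\widetilde O(n\epsilon^{-2}\log n)$ & adaptive, entangling\\
\cite{KG} & 1D & $O(\epsilon^{-2}\log n)$ & $O(n\epsilon^{-2}\log n)$ & single-qubit\\
\cite{HKT} & small $\beta$ & $O(\epsilon^{-2}\log n)$ & $O(n\epsilon^{-2}\log n)$ & single-qubit\\
\cite{BLMT,Nar} & graphs & $\mathrm{poly}(n,\epsilon^{-O(\beta^2)})$ & $\mathrm{poly}(n,\epsilon^{-O(\beta^2)})$ & Pauli strings\\
\cite{AAKS,SC} & lattices & $O(n\epsilon^{-2})$ & exponential & single-qubit\\
\bottomrule
\end{tabular}
\caption{Guarantees at fixed temperature and constant success probability. The notation $\widetilde O$ hides powers of $\log(1/\epsilon)$ and $\log\log n$.}
\end{table}

The closest works are~\cite{CAN} and~\cite{KG}. From~\cite{CAN} we take the identity that combines the dynamics of two Hamiltonians, the min--max search for a first guess, and the strategy of halving the error in rounds. Bergamaschi~\cite{Ber} and Wang, Ye and Chen~\cite{WYC} extended local learning to metastable states, and~\cite{Ber} notes that direct tomography of the quasi-local tests has quasi-polynomial cost in $1/\epsilon$. A filter of temperature-independent width and a Pauli twirl, both used in Section~\ref{sec:F}, also appear in~\cite{Yang}. Kim and Garc\'ia-Pintos~\cite{KG} invert the map from coefficients to local expectations, and ask whether their guarantee extends to higher dimensions when correlations decay. For $D=2$ and fixed temperature, Theorem~\ref{thm:main} needs no such hypothesis.

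Several tools are borrowed. Gaussian filtering of imaginary-time evolution comes from~\cite{CKBG,CR}. The operator $e^{G'}e^{-G}$ is Araki's expansional~\cite{Araki}, which yields linear recovery maps for chains~\cite{BCP}. Approximate Markov properties in higher dimensions are proved in~\cite{CR,YangMarkov}; they control the radius of a recovery map, whereas we must control a Pauli expansion. Extending a short-time expansion by a conformal map follows Wild and Alhambra~\cite{WA}. Slicing imaginary time across a cut is standard~\cite{KAA}, and running times with an arbitrarily small power of the precision were obtained for chains in~\cite{KG}. The measurement step is classical shadow estimation~\cite{HKP}, and choosing an estimator by a convex program resembles debiasing in regression~\cite{JM}. The new ingredients are the compression theorem of Section~\ref{sec:area} and its use as a feasibility certificate in Section~\ref{sec:protocol}.

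\subsection{Discussion and open problems}

\begin{itemize}
\item \textbf{Three dimensions.} The boundary of a cube costs $e^{O(r^2)}$, which Lieb--Robinson decay does not offset. We do not know whether single-qubit measurements achieve the optimal rate for $D\ge3$.
\item \textbf{Temperature dependence.} Our expansion starts to contract only at a radius that is at least exponential in $\beta$, so the constants are impractical. Can the factor $e^{O(\beta)}$ of~\cite{Yang,KG} be reached in the plane with product measurements?
\item \textbf{Metastable inputs.} The analysis uses equilibrium only near the term being learned. It would be interesting to extend it to the approximately stationary states of~\cite{Ber,WYC}.
\end{itemize}

\subsection*{Roadmap}
Section~\ref{sec:prelim} sets up norms and boundary sources. Section~\ref{sec:F} constructs $F^g$, Section~\ref{sec:area} proves the area law, and Section~\ref{sec:protocol} gives the algorithm. The appendices contain the concentration bound, the locality estimates and the classical subroutines.

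\section{Preliminaries}\label{sec:prelim}

\subsection*{Notations}
The qubits occupy a finite subset of $\Z^2$. Distances are in the sup norm, and connectivity refers to nearest neighbours in $\Z^2$, occupied or not. We assume $r_0,\beta_0\ge1$. A center $x$ is fixed unless stated otherwise, radii are integers, and $|\gamma|$ is the least $r$ such that $P_\gamma$ is supported in $\B_r$.

A vector $g$ is \emph{admissible} if $g\in[-\beta_0-1,\beta_0+1]^\Gamma$. All coefficient vectors below are admissible. We write
\[
G=\sum_\gamma g_\gamma P_\gamma,\qquad Z_g=\tr e^{-G},\qquad \rho_g=e^{-G}/Z_g,\qquad X_g(z)=e^{izG}Xe^{-izG},
\]
so that $\rho=\rho_\theta$ with $\theta=\beta h$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. We often use $Z_{g'}\le e^{\|G'-G\|}Z_g$.

The letter $C$ denotes constants that may change from line to line. They depend on $r_0$, $\beta_0$, the POVM and any subscripts, and never on $n$, $x$, $g$ or the radii. Time counts single-qubit measurements and arithmetic operations.

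\subsection{Pauli norms and locality norms}

Let $\Sigma\subset\Z^2$ be finite, nonempty and connected. Let $w_\Sigma(P)$ be the least number of points that must be added to $\Sigma$ to form a connected set containing the support of $P$. For $X=\sum_PX_PP$ and $\lambda\ge1$, put
\[
|X|_{\Sigma,\lambda}=\sum_P|X_P|\,\lambda^{w_\Sigma(P)},\qquad |X|_\lambda=|X|_{\{x\},\lambda}.
\]
These norms dominate $\|X\|$, and they are submultiplicative because $w_\Sigma(PQ)\le w_\Sigma(P)+w_\Sigma(Q)$. If $x\in\Sigma$, then $|X|_\lambda\le\lambda^{|\Sigma|}|X|_{\Sigma,\lambda}$. A connected set of $m$ points containing a given point is traced by a walk of fewer than $2m$ steps. Hence
\begin{equation}\label{eq:count}
\#\{P:w_\Sigma(P)\le w\}\le64^{|\Sigma|+w},
\end{equation}
and these strings can be listed with overhead polynomial in $|\Sigma|+w$.

Spatial locality is measured by
\[
\tail_s(X)=\sup\big\{\|[X,Y]\|:\ \|Y\|\le1,\ Y\text{ supported outside }\B_s\big\},
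\]
\[
\|X\|_{r,\mu}=\|X\|+\sup_{s\ge0}e^{\mu s}\tail_{r+s}(X).
\]
The norm $\|\cdot\|_{r,\mu}$ is submultiplicative by the Leibniz rule. Let $\Pi_s$ be the average over conjugations by Pauli strings outside $\B_s$. Then $\Pi_sX$ is supported in $\B_s$ and $\|X-\Pi_sX\|\le\tail_s(X)$.

We also need to control how operators depend on $g$. Given $\nu\ge1$, let
\[
d_\nu(g,g')=\max_\gamma e^{-\nu|\gamma|}|g_\gamma-g'_\gamma|\le\|g-g'\|_\infty .
\]
A family $(X^g)_g$ is \emph{$K$-regular} in some norm if, in that norm, it is bounded by $K$ and $K$-Lipschitz for $d_\nu$. In a submultiplicative norm, the product of a $K$-regular and a $K'$-regular family is $2KK'$-regular. A family is \emph{localized} if it is $C_{\mu,\nu}$-regular in $\|\cdot\|_{0,\mu}$ for all $\mu,\nu\ge1$.

\subsection{Cutting a Hamiltonian}

Suppose $G'$ is obtained from $G$ by deleting a fixed set of terms. The \emph{cocycle} of this cut is
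\[
u(z)=e^{izG'}e^{-izG},\qquad u(z)^{-1}=e^{izG}e^{-izG'} .
\]
The \emph{cut at radius $r\ge1$} deletes the terms that meet both $\B_r$ and its complement. Let $\Sigma_r$ consist of the points whose distance from $x$ lies in $(r-r_0,r]$, together with a straight segment joining them to $x$. This set is connected, it meets every deleted term, and
\begin{equation}\label{eq:perimeter}
|\Sigma_r|\le Cr .
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:LR}.

\begin{lem}[Real times]\label{lem:LR}
Let $\mu,\nu\ge1$ and $t\in\mathbb R$, and write $K(t)=C_{\mu,\nu}e^{C_{\mu,\nu}|t|}$. Let $A$ be a Pauli string on $\B_{3r_0}$.
\begin{enumerate}
\item[(A)] $A_g(t)$ is $K(t)$-regular in $\|\cdot\|_{0,\mu}$.
\item[(B)] For the cut at radius $r$, both $u(t)^{\pm1}$ are $K(t)e^{(\nu+1)r}$-regular in $\|\cdot\|_{r,\mu}$.
\item[(C)] $\sum_\gamma\|[P_\gamma,A_g(t)]\|\le C(1+|t|)^2$ and $\|A_g(t)-A_{g'}(t)\|\le C(1+|t|)^3\|g-g'\|_\infty$.
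\end{enumerate}
\end{lem}

\begin{lem}[Short times]\label{lem:short}
For $\lambda,\nu\ge1$ there are constants $\tau_\lambda,\tau_{\lambda,\nu}\in(0,1/2]$ such that the following holds for every cut whose deleted terms all meet a connected set $\Sigma$.
\begin{enumerate}
\item[(A)] $|u(z)^{\pm1}|_{\Sigma,\lambda}\le e^{C_\lambda|\Sigma|}$ for complex $|z|\le\tau_\lambda$.
\item[(B)] $\|u(z)^{\pm1}\|\le e^{C|\Sigma|}$ on the strip $|\mathrm{Im}\,z|\le\tau_1$.
\item[(C)] If $x\in\Sigma$ and $|z|\le\tau_{\lambda,\nu}$, then $u(z)^{\pm1}$ are $e^{C_{\lambda,\nu}|\Sigma|}$-regular in $|\cdot|_{\Sigma,\lambda}$.
\end{enumerate}
\end{lem}

\subsection{Boundary sources and filtered operators}

For a tuple $\vec Q=(Q_1,\dots,Q_J)$ of Pauli strings, define
\begin{equation}
M_{\vec Q}(g)=Z_g^{-1}\,e^{-G/J}Q_1\,e^{-G/J}Q_2\cdots e^{-G/J}Q_J .
\end{equation}
By Duhamel's formula and H\"older's inequality, the unnormalized product and its first two partial derivatives in $g$ have trace norm at most $Z_g$. Therefore
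\begin{equation}\label{eq:Mderiv}
\|M_{\vec Q}\|_1\le1,\qquad\|\partial_\gamma M_{\vec Q}\|_1\le2,\qquad\|\partial_\gamma\partial_{\gamma'}M_{\vec Q}\|_1\le6 .
\end{equation}
In particular, $\|\rho_g-\rho_{g'}\|_1\le2\sum_\gamma|g_\gamma-g'_\gamma|$.

Call $\vec Q$ \emph{$R$-distant} if every $Q_j$ is supported outside $\B_R$. Such tuples play the role of boundary conditions. The seminorm
\[
\bias^g_R(X)=\sup\Big\{\tfrac1J\big|\tr[M_{\vec Q}(g)X]\big|:\ J\ge1,\ \vec Q\text{ an $R$-distant $J$-tuple}\Big\}
\]
is at most $\|X\|$. The trivial tuple is $R$-distant for every $R$, so
\begin{equation}\label{eq:null}
\inf_R\ \bias_R^g(X)=0\quad\Longrightarrow\quad\tr[\rho_gX]=0 .
\end{equation}

\begin{lem}[Transport past boundary sources]\label{lem:transport}
Let $g,g'$ be admissible and let $X(z)=e^{izG'}X(0)e^{-izG}$. For every $R$-distant $J$-tuple,
\[
\big\|Z_{g'}M_{\vec Q}(g')\,X(-i)-X(0)\,Z_gM_{\vec Q}(g)\big\|_1\le J\max(Z_g,Z_{g'})\max_{0\le s\le1}\tail_R\big(X(-is)\big).
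\]
\end{lem}
\begin{proof}
We have $e^{-G'/J}X(-is)=X(-is+i/J)\,e^{-G/J}$. Use this to move $X$ from the right end of the product to the left end. Passing $Q_j$ leaves an error term that contains $[Q_j,X(-ij/J)]$ and $J$ factors of the form $e^{-G/J}$ or $e^{-G'/J}$. H\"older's inequality bounds each of these $J$ terms.
\end{proof}

We apply the lemma to filtered operators. Let $y(t)=e^{itG'}Ye^{-itG}$, and let $f$ be entire with Gaussian decay on horizontal strips. Shifting the contour gives
\begin{equation}\label{eq:filter}
\int_{\mathbb R}f(t-z)\,y(t)\rd t=e^{izG'}\Big(\int_{\mathbb R}f(t)\,y(t)\rd t\Big)e^{-izG}\qquad(z\in\mathbb C).
\end{equation}
Thus the complex-time evolution of a filtered operator is again an integral over real times.

\section{The estimating observable}\label{sec:F}

Fix a term $\gamma_0$, and take the center $x$ in its support. The observable below depends on two guesses $g$ and $k$. They will be equal except in the search for a first estimate.

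\begin{lem}[Estimating observable]\label{lem:F}
For every $\kappa\in(0,1)$ there are operators $F^{g,k}$ with the following properties, in which constants may depend on $\kappa$.
\begin{enumerate}
\item[(A)] The family is localized in each of $g$ and $k$, uniformly in the other.
\item[(B)] $\bias_R^g(F^{g,k})\le C_\mu e^{-\mu R}$ for all $\mu\ge1$ and $R\ge0$.
\item[(C)] For every admissible $\theta'$,
\[
\big|\tr[\rho_{\theta'}F^{g,k}]-(\theta'-g)_{\gamma_0}\big|\le\big(\kappa+C\|k-\theta'\|_\infty\big)\,\|\theta'-g\|_\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be a uniformly random Pauli string on $\B_{2r_0}$, and put $A=P_{\gamma_0}B$. Let $\phi$ be the centered Gaussian density of standard deviation $\varsigma\le1$, and write $\widetilde A_g(z)=\int\phi(t-z)A_g(t)\rd t$, and likewise $\widetilde B_k(z)$. Define
\begin{align}
D^{g,k}(t)&=\widetilde B_k(t+\tfrac i2)\,\widetilde A_g(t+\tfrac i2)-\widetilde A_g(t-\tfrac i2)\,\widetilde B_k(t+\tfrac i2),\nonumber\\
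F^{g,k}&=\mathbb E_B\int_{-T}^T\psi(t)\,D^{g,k}(t)\rd t,\qquad\psi(t)=\frac{\pi}{2\cosh^2(\pi t)} .\label{eq:F}
\end{align}
The constants $\varsigma$ and $T$ are chosen below.

Gaussian decay dominates $K(t)$. So by Lemma~\ref{lem:LR}(A), the families $\widetilde A_g(z)$ and $\widetilde B_k(z)$ are localized, uniformly for bounded $z$. This gives (A). For any operator $M$,
\begin{equation}\label{eq:KMS}
\tr[MD^{g,k}(t)]=\tr\Big[\widetilde B_k(t+\tfrac i2)\Big(\widetilde A_g(t+\tfrac i2)M-M\widetilde A_g(t-\tfrac i2)\Big)\Big].
\end{equation}
Hence (B) follows from~\eqref{eq:filter} and Lemma~\ref{lem:transport} with $g'=g$.

For (C), put $v=\theta'-g$ and $V=\sum_\gamma v_\gamma P_\gamma$. We proceed in three steps.

\emph{Step 1: the full integral with $k=\theta'$.} Let $\Phi(z)=\tr[\rho_{\theta'}\widetilde B_{\theta'}(z)\widetilde A_g(z)]$. Since $\rho_{\theta'}\widetilde B_{\theta'}(t-\frac i2)=\widetilde B_{\theta'}(t+\frac i2)\rho_{\theta'}$, we have
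\[
\tr[\rho_{\theta'}D^{g,\theta'}(t)]=\Phi(t+\tfrac i2)-\Phi(t-\tfrac i2).
\]
The function $\Phi$ is a finite combination of exponentials $e^{i\omega z}$ with $\omega$ real, and $\int\psi(t)e^{i\omega t}\rd t=\omega/(2\sinh(\omega/2))$. Checking each exponential gives
\begin{equation}\label{eq:ident}
\int_{\mathbb R}\psi(t)\tr[\rho_{\theta'}D^{g,\theta'}(t)]\rd t=i\Phi'(0)=\tr\big[\rho_{\theta'}\widetilde B_{\theta'}(0)\,[V,\widetilde A_g(0)]\big].
\end{equation}
The last equality uses that $\rho_{\theta'}$ commutes with $G+V$.

\emph{Step 2: removing the filter.} We have $\|\widetilde B_{\theta'}(0)\|\le1$, $\|\widetilde B_{\theta'}(0)-B\|\le C\varsigma$ and $\|[V,A]\|\le C\|v\|_\infty$. Moreover $A_g(t)-A=i\int_0^t[G,A]_g(t')\rd t'$, where $[G,A]$ is a bounded combination of Pauli strings on $\B_{3r_0}$. Lemma~\ref{lem:LR}(C) then gives $\|[V,\widetilde A_g(0)-A]\|\le C\varsigma\|v\|_\infty$. These constants do not depend on $\varsigma$. For small $\varsigma$, the right side of~\eqref{eq:ident} is therefore within $\frac\kappa2\|v\|_\infty$ of $\tr[\rho_{\theta'}B[V,A]]$. Finally,
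\[
\mathbb E_B\,B[V,P_{\gamma_0}B]=\mathbb E_B\,B(VP_{\gamma_0})B-(\mathbb E_B\,BP_{\gamma_0}B)V=v_{\gamma_0}I .
\]
Indeed, the average keeps $P_\gamma P_{\gamma_0}$ only if it is trivial on $\B_{2r_0}$. In that case $P_\gamma$ meets the support of $P_{\gamma_0}$, so it lies in $\B_{2r_0}$ and equals $P_{\gamma_0}$.

\emph{Step 3: truncating time and changing $k$.} Take $M=\rho_{\theta'}$ in~\eqref{eq:KMS}. The inner difference vanishes when $g=\theta'$. By Lemma~\ref{lem:LR}(C), its trace norm is thus at most $C_\varsigma(1+|t|)^3\|v\|_\infty$. Also $\|\widetilde B_k(t+\frac i2)\|\le C_\varsigma$. Choose $T$ so that the times $|t|>T$ contribute at most $\frac\kappa2\|v\|_\infty$ to~\eqref{eq:ident}. For $|t|\le T$, replacing $\widetilde B_{\theta'}$ by $\widetilde B_k$ costs at most $C_{\varsigma,T}\|k-\theta'\|_\infty\|v\|_\infty$, again by Lemma~\ref{lem:LR}(C).
\end{proof}

\section{An area law for Pauli expansions}\label{sec:area}

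In this section $\lambda,\nu\ge1$ are fixed, and all constants may depend on them. Dependence on the decay rate $\mu$ is always displayed. It is important that the constants in the exponents $e^{Cr}$ do not depend on $\mu$.

\subsection{Extrapolating from short times}

\begin{lem}[Extrapolation]\label{lem:extra}
Let $\tau,\tau'>0$ and $m\ge1$. There are finitely many nodes $t_j\in[-\tau',\tau']$ and continuous functions $c_j(t)$ with the following property. For every bounded analytic matrix function $u$ on the strip $|\mathrm{Im}\,z|<\tau$ and every $t\in[-3,3]$,
\[
\Big\|u(t)-\sum_jc_j(t)u(t_j)\Big\|\le e^{-m}\sup_z\|u(z)\|,\qquad\sum_j|c_j(t)|\le e^{C_{\tau,\tau'}m}.
\]
\end{lem}
\begin{proof}
The map $y=\tanh(\pi z/4\tau)$ sends the strip onto the unit disc and $[-3,3]$ onto some $[-y_0,y_0]$ with $y_0<1$. Choose $b>0$ such that $y_0+b<1-b$ and $[-b,b]$ lies in the image of $[-\tau',\tau']$. Interpolate $u$ by a polynomial in $y$ at $\ell+1$ equally spaced points of $[-b,b]$. By Hermite's contour formula, the error on $[-y_0,y_0]$ is at most
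\[
\frac1{1-y_0}\Big(\frac{y_0+b}{1-b}\Big)^{\ell+1}\sup_z\|u(z)\| .
\]
The moduli of the Lagrange weights sum to at most $\sum_j(\ell/2b)^\ell/(j!(\ell-j)!)\le(e/b)^\ell$. Take $\ell$ to be a large enough multiple of $\lceil m\rceil$.
\end{proof}

\subsection{One compression step}

\begin{lem}[Compressing a square]\label{lem:step}
For every $r\ge1$ there are linear maps $\cA_r^g,\cN_r^g,\cR_r^g$, defined on operators $O$ supported in $\B_r$, such that
\[
O=\cA_r^g(O)+\cN_r^g(O)+\cR_r^g(O).
\]
There is a constant $C_*$ such that for $\|O\|\le1$ and all $\mu\ge1$:
\begin{enumerate}
\item[(A)] $\cA_r^g(O)$ is $e^{C_*r}$-regular in $|\cdot|_\lambda$.
\item[(B)] $\bias_R^g(\cN_r^g(O))\le C_\mu e^{C_*r-\mu(R-r)}$ for all $R\ge0$.
\item[(C)] $\cR_r^g(O)$ is $C_\mu e^{C_*r}$-regular in $\|\cdot\|_{r,\mu}$, and $\|\cR_r^g(O)\|_{r,\mu}\le C_\mu e^{-r/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
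Let $g'$ be the result of the cut at radius $r$, and let $u$ be its cocycle. Let $\sigma_g$ be the Gibbs state on $\B_r$ of the terms inside $\B_r$, and put
\[
E(X)=I_{\B_r}\otimes\tr_{\B_r}[\sigma_gX].
\]
This map is a unital contraction, and $E(YXY')=YE(X)Y'$ for $Y,Y'$ supported outside $\B_r$.

\medskip\noindent\textbf{Filtered cocycles.} Let $\Omega=C_1r$, with $C_1\ge4$ chosen below, and let
\[
f(z)=\frac{\sin\Omega z}{\pi z}\,e^{-\Omega z^2},\qquad\text{so that}\qquad|f(t+is)|\le e^{3\Omega-\Omega t^2}\quad\text{for }|s|\le1 .
\]
Define
\[
S=\int f(t)\,u(t)\rd t,\qquad U=\int f(t+i)\,u(t)\rd t,
\]
and define $S',U'$ in the same way with $u(t)^{-1}$ in place of $u(t)$. All four operators have norm at most $e^{3\Omega}$.

We claim that $S$ and $S'$ are close to the identity. Move the contour for $S$ to $\mathrm{Im}\,z=-\tau_1$ and split the sine into two exponentials. Then move the part containing $e^{i\Omega z}$ to $\mathrm{Im}\,z=\tau_1$. The pole at the origin contributes $u(0)=I$. On each of the two lines the exponential has modulus $e^{-\Omega\tau_1}$, and the Gaussian grows by $e^{\Omega\tau_1^2}\le e^{\Omega\tau_1/2}$. The same applies to $S'$. By Lemma~\ref{lem:short}(B) and~\eqref{eq:perimeter},
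\begin{equation}\label{eq:S}
\|S-I\|,\ \|S'-I\|\le Ce^{Cr-\tau_1\Omega/2},
\end{equation}
with $C$ independent of $C_1$. We fix $C_1$ so large that $\|I-E(S')S\|\le e^{-r}/2$.

\medskip\noindent\textbf{Short-time approximations.} The times $|t|>3$ contribute at most $e^{-6\Omega}$ to $U$ and to $U'$. For $|t|\le3$, apply Lemma~\ref{lem:extra} with $\tau=\tau_1$, $\tau'=\tau_{\lambda,\nu}$ and $m=9\Omega+Cr$, so that the pointwise error is at most $e^{-9\Omega}$. Integrating against $f(t+i)$ gives numbers $b_j$, independent of $g$, for which
\begin{equation}\label{eq:Ubar}
\bar U=\sum_jb_ju(t_j),\quad\bar U'=\sum_jb_ju(t_j)^{-1},\quad\sum_j|b_j|\le e^{Cr},\quad\|U-\bar U\|,\ \|U'-\bar U'\|\le2e^{-6\Omega}.
\end{equation}
Now set
\begin{align*}
\cA_r^g(O)&=\bar U'E(\bar UO),\\
\cN_r^g(O)&=O\,E(S')\,S-U'E(UO),\\
\cR_r^g(O)&=O\big(I-E(S')S\big)+U'E(UO)-\bar U'E(\bar UO).
\end{align*}
These three operators add up to $O$.

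\medskip\noindent\textbf{Proof of (A).} Split a Pauli string as $P=P_{\rm in}\otimes P_{\rm out}$ across the boundary of $\B_r$. Then $E(PO)=\tr[\sigma_gP_{\rm in}O]\,P_{\rm out}$. Consequently
\[
|E(XO)|_{\Sigma_r,\lambda}\le|X|_{\Sigma_r,\lambda}\,\|O\| ,
\]
however large the Pauli expansion of $O$ may be. If $\sigma_g$ is replaced by a difference $\sigma_g-\sigma_k$, the same bound holds with the extra factor
\begin{equation}\label{eq:sigma}
\|\sigma_g-\sigma_k\|_1\le Cr^2e^{\nu r}d_\nu(g,k).
\end{equation}
By Lemma~\ref{lem:short}(C) and~\eqref{eq:Ubar}, the families $\bar U,\bar U'$ are $e^{Cr}$-regular in $|\cdot|_{\Sigma_r,\lambda}$. Submultiplicativity and $|\cdot|_\lambda\le\lambda^{|\Sigma_r|}|\cdot|_{\Sigma_r,\lambda}$ give (A).

\medskip\noindent\textbf{Proof of (C).} By~\eqref{eq:Ubar} and the choice of $C_1$,
\[
\|\cR_r^g(O)\|\le e^{-r}/2+5e^{-3\Omega}\le e^{-r}.
\]
Since $\int e^{-t^2}K(t)\rd t\le C_\mu$, Lemma~\ref{lem:LR}(B) shows that
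\begin{equation}\label{eq:reg}
\bar U,\quad\bar U',\quad\int f(t+is)\,u(t)^{\pm1}\rd t\ \ (0\le s\le1)\qquad\text{are }C_\mu e^{Cr}\text{-regular in }\|\cdot\|_{r,\mu}.
\end{equation}
The map $E$ commutes with taking commutators with operators outside $\B_r$. It is therefore a contraction for $\|\cdot\|_{r,\mu}$, and its dependence on $g$ is bounded by~\eqref{eq:sigma}. Hence $\cR_r^g(O)$ is $C_\mu e^{C_2r}$-regular in $\|\cdot\|_{r,\mu}$, with $C_2$ independent of $\mu$. In particular, for every $\mu'\ge1$,
\[
\tail_{r+s}\big(\cR_r^g(O)\big)\le\min\big\{2e^{-r},\ C_{\mu'}e^{C_2r-\mu's}\big\}.
\]
Take the geometric mean of the two bounds, with weight $\vartheta=1/(2C_2+2)$ on the second, and choose $\mu'=\mu/\vartheta$. The result is $C_\mu e^{-r/2-\mu s}$, which proves (C).

\medskip\noindent\textbf{Proof of (B).} For $R<r$ the bound $\|\cN_r^g(O)\|\le e^{Cr}$ suffices. Let $R\ge r$, and let $\vec Q$ be an $R$-distant $J$-tuple. Put $M=Z_gM_{\vec Q}(g)$ and $M'=Z_{g'}M_{\vec Q}(g')$. Write $\approx$ for equality up to $JZ_gC_\mu e^{Cr-\mu(R-r)}$, in trace norm or in modulus. We have $Z_{g'}\le e^{Cr}Z_g$. So Lemma~\ref{lem:transport}, together with~\eqref{eq:filter} and~\eqref{eq:reg}, gives
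\[
M'U\approx SM,\qquad MU'\approx S'M'.
\]
The Hamiltonian $G'$ does not couple $\B_r$ to its complement, and the $Q_j$ lie outside $\B_r$. Thus $M'$ is the tensor product of $\sigma_g$ with an operator on the complement, and $\tr[M'X]=\tr[M'E(X)]$ for all $X$. It follows that
\begin{align*}
\tr[MU'E(UO)]&\approx\tr[M'E(UO)S']=\tr[M'E(UO)E(S')]\\
&=\tr[M'UO\,E(S')]\approx\tr[MO\,E(S')S].
\end{align*}
Dividing by $JZ_g$ proves (B).
\end{proof}

\subsection{Summing the remainders}

\begin{thm}[Compression]\label{thm:compress}
There are constants $\mu_*$ and $C$ with the following property. For every family $Y^g$ that is $L$-regular in $\|\cdot\|_{0,\mu_*}$, there is a family $(\cT Y)^g$ that is $CL$-regular in $|\cdot|_\lambda$ and satisfies
\[
\bias_R^g\big(Y^g-(\cT Y)^g\big)\le CLe^{-\nu R}\qquad\text{for all }R\ge0 .
\]
\end{thm}

\begin{proof}
Let $r_1$ be a constant chosen below. Let $\ell_\alpha$ be the Banach space of sequences $\mathbf O=(O_r)_{r\ge r_1}$, with $O_r$ supported in $\B_r$, under the norm $\sum_re^{\alpha r}\|O_r\|$. We use $\alpha_1=C_*+\nu$ and $\alpha_2=\alpha_1+C_*$, and we set $\mu_*=\alpha_2+1$.

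For an operator $X$ and $r\ge r_1$, let $\cS_rX$ be the sequence with entry $\Pi_rX$ at position $r$, entry $(\Pi_s-\Pi_{s-1})X$ at each $s>r$, and zero before $r$. Its entries add up to $X$. Since $\|(\Pi_s-\Pi_{s-1})X\|\le\tail_{s-1}(X)$,
\begin{equation}\label{eq:shell}
\|\cS_rX\|_{\ell_\alpha}\le C_\alpha e^{\alpha r}\|X\|_{r,\alpha+1}.
\end{equation}
Define the linear map
\[
\mathsf R^g\mathbf O=\sum_{r\ge r_1}\cS_r\cR_r^g(O_r).
\]
By~\eqref{eq:shell} and the second part of Lemma~\ref{lem:step}(C), its norm on $\ell_\alpha$ is at most $C_\alpha e^{-r_1/2}$. Choose $r_1$ so that this is at most $1/2$ for both $\alpha_1$ and $\alpha_2$. By the first part of Lemma~\ref{lem:step}(C), $\mathsf R^g$ is $C$-Lipschitz in $g$ as a map from $\ell_{\alpha_2}$ to $\ell_{\alpha_1}$. The identity
\[
(1-\mathsf R^g)^{-1}-(1-\mathsf R^k)^{-1}=(1-\mathsf R^g)^{-1}(\mathsf R^g-\mathsf R^k)(1-\mathsf R^k)^{-1}
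\]
shows that the same is true of the resolvent. Hence
\[
\mathbf O^g=(1-\mathsf R^g)^{-1}\cS_{r_1}Y^g
\]
is $CL$-regular in $\ell_{\alpha_1}$.

Add up the entries of the equation $\cS_{r_1}Y^g=\mathbf O^g-\mathsf R^g\mathbf O^g$. This gives
\[
Y^g=\sum_r\big(O_r^g-\cR_r^g(O_r^g)\big)=\sum_r\cA_r^g(O_r^g)+\sum_r\cN_r^g(O_r^g).
\]
Let $(\cT Y)^g$ be the first sum on the right. It is $CL$-regular in $|\cdot|_\lambda$ by Lemma~\ref{lem:step}(A), because $\alpha_1\ge C_*$. By Lemma~\ref{lem:step}(B) with $\mu=\nu$, the bias of the second sum is at most $Ce^{-\nu R}\sum_re^{\alpha_1r}\|O_r^g\|\le CLe^{-\nu R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Write $\rho=\rho_g$ and $\rho'=\rho_k$, so that $d_\nu(g,k)\le2\beta_0e^{-\nu R}$. An operator $O$ on $\B_r$ with $\|O\|\le1$, viewed as a constant family, is $3e^{\mu_*r}$-regular in $\|\cdot\|_{0,\mu_*}$. By Theorem~\ref{thm:compress} and~\eqref{eq:null},
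\[
\tr[(\rho_g-\rho_k)O]=\tr\big[(\rho_g-\rho_k)(\cT O)^g\big]+\tr\big[\rho_k\big((\cT O)^g-(\cT O)^k\big)\big].
\]
Bound the first term through the Pauli expansion of $(\cT O)^g$ and the second by regularity.
\end{proof}

For learning, compression must not erase the response of an observable to a wrong guess. We ensure this by compressing only its far tail.

\begin{cor}[Compressing the tail]\label{cor:tail}
Let $X^g$ be localized and let $\kappa>0$. There are a constant $K\ge1$ and a family $\widetilde X^g$ such that:
\begin{enumerate}
\item[(A)] $\widetilde X^g$ is $K$-regular in $|\cdot|_\lambda$.
\item[(B)] $\bias_R^g(X^g-\widetilde X^g)\le Ke^{-\nu R}$ for all $R\ge0$.
\item[(C)] $|\tr[\rho_{\theta'}(X^g-\widetilde X^g)]|\le\kappa\|\theta'-g\|_\infty$ for all admissible $\theta'$.
\end{enumerate}
The constant $K$ depends on $X$ only through its localization constants.
\end{cor}
\begin{proof}
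Put $Y=X-\Pi_sX$. Its tails equal those of $X$ at radii at least $s$, and they are at most $2\tail_s(X)$ at smaller radii. Hence $\|Y\|_{0,\mu_*}\le3e^{-s}\|X\|_{0,\mu_*+1}$. This also applies to differences, so $Y$ is $Ce^{-s}$-regular in $\|\cdot\|_{0,\mu_*}$.

Set $\widetilde X=\Pi_sX+\cT Y$. For a large enough constant $s$, the difference $X-\widetilde X=Y-\cT Y$ is $\kappa$-regular in operator norm. Items (A) and (B) follow from Theorem~\ref{thm:compress}, since $\Pi_sX$ acts on a square of constant size. By~\eqref{eq:null}, $\tr[\rho_{\theta'}(X^{\theta'}-\widetilde X^{\theta'})]=0$. Together with $\kappa$-regularity, this gives (C).
\end{proof}

\section{The learning protocol}\label{sec:protocol}

\subsection{Measuring the Pauli data}

Because the POVM is informationally complete, each single-qubit Pauli operator has an unbiased estimator that is a function of the outcome and is bounded by some $a\ge1$. For random Pauli measurements after depolarizing noise of rate $q$, one can take $a=3/(1-q)$. Put $\lambda_0=16a$. The following lemma is proved in Appendix~\ref{app:meas}.

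\begin{lem}[One data set for all observables]\label{lem:data}
Let $0<\xi\le1$. From $N=O(\xi^{-2}\log(n/\delta))$ measured copies, in time $O(nN)$, one can tabulate for each qubit $x$ a linear functional $\hat\rho$ on operators. With probability at least $1-\delta$, for all centers $x$ and all operators $X$,
\begin{equation}\label{eq:data}
|\hat\rho(X)-\tr[\rho X]|\le\xi\,|X|_{\lambda_0}.
\end{equation}
\end{lem}

From now on we assume~\eqref{eq:data}. The rest of the argument is deterministic, so observables may be chosen after seeing the data.

\subsection{Replacing the exterior by a short list}

Let $\Gamma_R=\{\gamma:|\gamma|\le2R\}$, and let $g^\circ$ be $g$ with all coefficients outside $\Gamma_R$ set to zero. The following lemma is proved in Appendix~\ref{app:classical}.

\begin{lem}[Boundary list]\label{lem:list}
For each $p\in(0,1]$ there are constants $J$ and $C_p$ such that the following holds for all $R\ge1$ and $\zeta\in(0,1)$.
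\begin{enumerate}
\item[(A)] In time $e^{C_pR}\zeta^{-p}$ one can construct a list $\cL$ of $R$-distant $J$-tuples supported in $\B_{2R}$. For every admissible $g$, every $X$ supported in $\B_{2R}$ and every $\mu\ge1$, it satisfies
\[
|\tr[\rho_gX]|\le e^{C_pR}\Big(\max_{\vec Q\in\cL}\big|\tr[M_{\vec Q}(g^\circ)X]\big|+(\zeta+C_\mu e^{-\mu R})\|X\|\Big).
\]
\item[(B)] For $\vec Q\in\cL$ and a Pauli string $P$ on $\B_{2R}$, the number $\tr[M_{\vec Q}(g^\circ)P]$ can be computed to error $\zeta$ in time $e^{C_pR}\zeta^{-p}$.
\end{enumerate}
\end{lem}

\subsection{The convex program: soundness and feasibility}

\begin{cond}\label{cond}
We fix constants in the following order.
\begin{itemize}
\item A small absolute constant $p$, with $J$ and $C_p$ from Lemma~\ref{lem:list}, and then a large $\mu_0\ge\max(1,2C_p)$. Both $p$ and $\mu_0$ are specified in the runtime analysis.
\item The family $F^g=F^{g,g}$ from Lemma~\ref{lem:F} with $\kappa=1/40$.
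\item The family $\widetilde F^g$ and the constant $K$ from Corollary~\ref{cor:tail}, applied to $F^g$ with $\nu=3\mu_0$, $\lambda=\lambda_0e^{\nu}$ and $\kappa=1/40$.
\item A sufficiently small $\eta_0\in(0,1)$.
\end{itemize}
\end{cond}

Suppose that a guess $g\in[-\beta_0,\beta_0]^\Gamma$ satisfies
\begin{equation}\label{eq:round}
\|g-\theta\|_\infty\le\eta\le\eta_0,\qquad\xi\le\frac{\eta}{16K}.
\end{equation}
Put $R=\lceil\mu_0^{-1}\log(1/\eta)\rceil$, and let $\cL$ be the list for $\zeta=\eta^2$. Fix $\gamma_0$ and a center $x$ in its support. For small $\eta_0$ we have $\gamma_0\in\Gamma_R$.

The unknowns of the program are operators $X_0$ and $X_\gamma$ for $\gamma\in\Gamma_R$. Each is a complex combination of Pauli strings with $w(P)\le R$, and so is supported in $\B_R$. With $e_\gamma$ the coordinate vectors, the constraints are, for all $\gamma\in\Gamma_R$ and $\vec Q\in\cL$,
\begin{gather}
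|X_0|_{\lambda_0}\le2K,\qquad|X_\gamma|_{\lambda_0}\le2K,\tag{P1}\label{P1}\\
\big|\tr[M_{\vec Q}(g^\circ)X_0]\big|\le\eta^2,\qquad\big|\tr[M_{\vec Q}(g^\circ+\eta e_\gamma)(X_0+\eta X_\gamma)]\big|\le\eta^2,\tag{P2}\label{P2}\\
\sum_{\gamma\in\Gamma_R}\big|\hat\rho(X_\gamma)+\mathbf 1_{\gamma=\gamma_0}\big|\le\tfrac14 .\tag{P3}\label{P3}
\end{gather}
In this subsection, $o(\cdot)$ refers to $\eta\to0$ and is uniform in all other variables. For a real vector $v$ supported on $\Gamma_R$ with $\|v\|_\infty\le\eta$, let $\theta_v$ equal $g+v$ on $\Gamma_R$ and $\theta$ elsewhere.

\begin{lem}[Linear response]\label{lem:response}
If \eqref{P1} and \eqref{P2} hold, then for every such $v$,
\[
\tr[\rho_{\theta_v}X_0]=-\sum_{\gamma\in\Gamma_R}v_\gamma\,\hat\rho(X_\gamma)+o(\eta).
\]
\end{lem}
\begin{proof}
Let $m=|\Gamma_R|\le CR^2$; we may assume $m\eta\le1$. Put $X(v)=X_0+\sum_\gamma v_\gamma X_\gamma$, so that $\|X(v)\|\le4K$. For $\vec Q\in\cL$, let $\varphi(v)=\tr[M_{\vec Q}(g^\circ+v)X(v)]$. By~\eqref{eq:Mderiv}, its second partial derivatives are at most $CK$. Constraint~\eqref{P2} bounds $\varphi(0)$ and $\varphi(\eta e_\gamma)$ by $\eta^2$, so $|\partial_\gamma\varphi(0)|\le CK\eta$. Taylor's theorem gives $|\varphi(v)|\le CKm^2\eta^2$.

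Since $\theta_v^\circ=g^\circ+v$, Lemma~\ref{lem:list}(A) with $\mu=2\mu_0$ yields
\[
|\tr[\rho_{\theta_v}X(v)]|\le CKe^{C_pR}m^2\eta^2=o(\eta),
\]
where we used $e^{C_pR}\le C\eta^{-1/2}$. Finally, $\|\rho_{\theta_v}-\rho\|_1\le4m\eta$. So replacing each $\tr[\rho_{\theta_v}X_\gamma]$ by $\hat\rho(X_\gamma)$ costs at most $m\eta\cdot2K(4m\eta+\xi)=o(\eta)$ in total.
\end{proof}

\begin{lem}[Every solution halves the error]\label{lem:sound}
If \eqref{P1}--\eqref{P3} hold, then $|g_{\gamma_0}+\hat\rho(X_0)-\theta_{\gamma_0}|\le\eta/2$.
\end{lem}
\begin{proof}
Let $v$ be the restriction of $\theta-g$ to $\Gamma_R$, so that $\theta_v=\theta$. Lemma~\ref{lem:response} and~\eqref{P3} give $|\tr[\rho X_0]-v_{\gamma_0}|\le\eta/4+o(\eta)$. The statistical error in $\hat\rho(X_0)$ is at most $2K\xi\le\eta/8$.
\end{proof}

\begin{lem}[A solution exists]\label{lem:feasible}
The program has a solution even if all its right-hand sides are halved.
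\end{lem}
\begin{proof}
For admissible $k$, let $\bar F^k$ be $\widetilde F^k$ with the strings having $w(P)>R$ removed. This family is $K$-regular in $|\cdot|_{\lambda_0}$. Because $\lambda\ge e^\nu$,
\[
\|\bar F^k-\widetilde F^k\|\le Ke^{-\nu R}\le K\eta^3 .
\]
Take
\[
X_0=\bar F^{g^\circ},\qquad X_\gamma=\eta^{-1}\big(\bar F^{g^\circ+\eta e_\gamma}-\bar F^{g^\circ}\big).
\]
Regularity gives~\eqref{P1} with the bound $K$. Lemma~\ref{lem:F}(B) and Corollary~\ref{cor:tail}(B) give $\bias_R^k(\bar F^k)\le C\eta^3$ for every $k$. The left sides of~\eqref{P2} are therefore at most $CJ\eta^3\le\eta^2/2$.

It remains to check~\eqref{P3}. Since $d_\nu(g,g^\circ)\le\beta_0e^{-2\nu R}$, we have $\|X_0-\widetilde F^g\|\le C\eta^3$. Every $\theta_v$ satisfies $\|\theta_v-g\|_\infty\le\eta$. Hence Lemma~\ref{lem:F}(C) and Corollary~\ref{cor:tail}(C) give
\[
\big|\tr[\rho_{\theta_v}X_0]-v_{\gamma_0}\big|\le\eta/20+o(\eta).
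\]
Put $z_\gamma=\hat\rho(X_\gamma)+\mathbf 1_{\gamma=\gamma_0}$. Comparing with Lemma~\ref{lem:response}, we get $|\sum_\gamma v_\gamma z_\gamma|\le\eta/20+o(\eta)$ for all $v\in\{\pm\eta\}^{\Gamma_R}$. Choose the signs first according to $\mathrm{Re}\,z_\gamma$ and then according to $\mathrm{Im}\,z_\gamma$. This gives $\sum_\gamma|z_\gamma|\le1/10+o(1)\le1/8$.
\end{proof}

\subsection{A first guess}

A starting point is supplied by the min--max search of~\cite{CAN}, run on the tabulated data.

\begin{lem}[Constant precision]\label{lem:init}
If $\xi$ is below a small constant, then in time $O(n)$ one can find $g\in[-\beta_0,\beta_0]^\Gamma$ with $\|g-\theta\|_\infty\le\eta_0$.
\end{lem}
\begin{proof}
Fix $\gamma_0$, and take $F^{g,k}$ from Lemma~\ref{lem:F} with $\kappa=\eta_0/(4+2\beta_0)$. By item (A), there is a net of constant size in $[-\beta_0,\beta_0]^\Gamma$ such that rounding either argument to the net changes $F^{g,k}$ by at most $\kappa$. Since $d_\nu$ discounts distant terms, the net can consist of vectors that vanish outside a square of constant radius.

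For $g,k$ in the net, the operator~\eqref{eq:F} acts on a square of constant radius. So for small $\xi$ we can compute, in constant time, a number $\hat F(g,k)$ within $\kappa$ of $\tr[\rho F^{g,k}]$. Choose the net point $g$ that minimizes $\max_k|\hat F(g,k)|$, and record its coordinate $\gamma_0$.

Let $\theta^*$ be the rounding of $\theta$. Item (B) and~\eqref{eq:null} give $\tr[\rho F^{\theta,k}]=0$, so $|\hat F(\theta^*,k)|\le2\kappa$ for all $k$ in the net. The minimizer therefore has $|\hat F(g,\theta^*)|\le2\kappa$, and hence $|\tr[\rho F^{g,\theta}]|\le4\kappa$. By item (C), $|(\theta-g)_{\gamma_0}|\le4\kappa+2\beta_0\kappa=\eta_0$. Repeat this for each of the $O(n)$ terms.
\end{proof}

\subsection{The algorithm}

\begin{alg}[Learning from single-qubit outcomes]\label{alg}
Use the constants of Condition~\ref{cond}, and put $\xi=c\beta\epsilon$ for a sufficiently small constant $c$.
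\begin{enumerate}
\item (Measure) Apply the POVM to every qubit of every copy, and build the tables of Lemma~\ref{lem:data}.
\item (Initialize) Compute $g$ by Lemma~\ref{lem:init}, and set $\eta=\eta_0$.
\item (Refine) While $\eta>\beta\epsilon$, do the following. For every $\gamma_0$, solve \eqref{P1}--\eqref{P3} for the current $g$ and record $g_{\gamma_0}+\mathrm{Re}\,\hat\rho(X_0)$. Replace $g$ by the recorded values, clipped to $[-\beta_0,\beta_0]$, and halve $\eta$.
\item Return $g/\beta$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg}.

\medskip\noindent\textbf{Precision guarantee.} With probability at least $1-\delta$, the bound~\eqref{eq:data} holds. Choose $c\le1/(16K)$ so small that $\xi\le c\beta_0$ also meets the requirement of Lemma~\ref{lem:init}. Then~\eqref{eq:round} holds in the first round. By Lemmas~\ref{lem:feasible} and~\ref{lem:sound}, it holds in every later round. On exit, $\|g-\theta\|_\infty\le\eta\le\beta\epsilon$.

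\medskip\noindent\textbf{Sample complexity.} Copies are used only in step 1, which needs $N=O((\beta\epsilon)^{-2}\log(n/\delta))$ of them.

\medskip\noindent\textbf{Runtime.} Steps 1 and 2 take time $O(nN)$. By~\eqref{eq:count} and Lemma~\ref{lem:list}(A), each program has at most $e^{(C_p+C_3)R}\eta^{-2p}$ variables and constraints, where $C_3$ depends only on $r_0$. All constraints are convex.

Compute the coefficients in~\eqref{P2} to error $\eta^3$ by Lemma~\ref{lem:list}(B). Under~\eqref{P1}, this changes each left side by at most $4K\eta^3$. Multiply all right sides of the computed program by $3/4$. Every solution of this program solves the exact one. By Lemma~\ref{lem:feasible}, its feasible set contains a ball of radius $\eta^{C}$, and by~\eqref{P1} it lies in a ball of radius $\eta^{-C}$. The ellipsoid method~\cite{GLS} thus finds a solution in time polynomial in the size of the program and in $\log(1/\eta)$.

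Altogether, building and solving one program takes time
\[
O\Big(\big(e^{(C_p+C_3)R}\,\eta^{-3p}\log(1/\eta)\big)^{c_*}\Big)
\]
for an absolute constant $c_*\ge1$. With $p=1/(12c_*)$ and $\mu_0\ge4c_*(C_p+C_3)$, this is $O(1/\eta)$. Summing over the $O(n)$ terms and the geometrically decreasing values of $\eta$, step 3 takes time $O(n/(\beta\epsilon))$, which is $O(nN)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CAN} C.-F. Chen, A. Anshu and Q. T. Nguyen, \emph{Learning quantum Gibbs states locally and efficiently}, FOCS 2025, arXiv:2504.02706.
\bibitem{Yang} T.-H. Yang, \emph{Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test}, arXiv:2611.01520.
\bibitem{HKT} J. Haah, R. Kothari and E. Tang, \emph{Optimal learning of quantum Hamiltonians from high-temperature Gibbs states}, FOCS 2022, arXiv:2108.04842.
\bibitem{KG} L. Kim and L. P. Garc\'ia-Pintos, \emph{Optimal learning of quantum spin chains at any temperature}, arXiv:2612.29316.
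\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra and E. Tang, \emph{Learning quantum Hamiltonians at any temperature in polynomial time}, STOC 2024.
\bibitem{Nar} S. Narayanan, \emph{Improved algorithms for learning quantum Hamiltonians, via flat polynomials}, COLT 2025.
\bibitem{Bouch} G. Bouch, \emph{Complex-time singularity and locality estimates for quantum lattice systems}, J. Math. Phys. 56, 123303 (2015).
\bibitem{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar, \emph{Sample-efficient learning of interacting quantum systems}, Nature Physics 17, 931 (2021).
\bibitem{SC} \emph{Volume-independent strong convexity of quantum log-partition functions}, arXiv:2612.44463.
\bibitem{Ber} T. Bergamaschi, \emph{The stationarity test: a framework for learning quantum many-body systems from their thermal states}, arXiv:2610.01074.
\bibitem{WYC} B. Wang, Q. Ye and C.-F. Chen, \emph{Efficient learning of quantum interactions from thermal metastable states}, arXiv:2610.01538.
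\bibitem{CKBG} C.-F. Chen, M. J. Kastoryano, F. G. S. L. Brand\~ao and A. Gily\'en, \emph{Quantum thermal state preparation}, arXiv:2303.18224.
\bibitem{CR} C.-F. Chen and C. Rouz\'e, \emph{Quantum Gibbs states are locally Markovian}, arXiv:2504.02208.
\bibitem{Araki} H. Araki, \emph{Gibbs states of a one dimensional quantum lattice}, Commun. Math. Phys. 14, 120 (1969).
\bibitem{BCP} A. Bluhm, \'A. Capel and A. P\'erez-Hern\'andez, \emph{Exponential decay of mutual information for Gibbs states of local Hamiltonians}, arXiv:2104.04419.
\bibitem{YangMarkov} T.-H. Yang, \emph{Improved estimate of local Markovianity for quantum Gibbs states}, arXiv:2609.38007.
\bibitem{WA} D. S. Wild and \'A. M. Alhambra, \emph{Classical simulation of short-time quantum dynamics}, PRX Quantum 4, 020340 (2023).
\bibitem{KAA} T. Kuwahara, \'A. M. Alhambra and A. Anshu, \emph{Improved thermal area law and quasilinear time algorithm for quantum Gibbs states}, Phys. Rev. X 11, 011047 (2021).
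\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, \emph{Predicting many properties of a quantum system from very few measurements}, Nature Physics 16, 1050 (2020).
\bibitem{JM} A. Javanmard and A. Montanari, \emph{Confidence intervals and hypothesis testing for high-dimensional regression}, J. Mach. Learn. Res. 15, 2869 (2014).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer (1988).
\bibitem{LR} E. H. Lieb and D. W. Robinson, \emph{The finite group velocity of quantum spin systems}, Commun. Math. Phys. 28, 251 (1972).
\bibitem{HK} M. B. Hastings and T. Koma, \emph{Spectral gap and exponential decay of correlations}, Commun. Math. Phys. 265, 781 (2006).
\end{thebibliography}

\appendix

\section{Measurement costs}\label{app:meas}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
By linearity it suffices to achieve $|\hat\rho(P)-\tr[\rho P]|\le\xi\lambda_0^{w}$ for every center and every Pauli string $P$ with $w(P)=w$. If $\xi\lambda_0^w\ge1$, set $\hat\rho(P)=0$ without storing it.

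Otherwise, $P$ acts on at most $w+1$ qubits. The product of the single-qubit estimators is then unbiased and bounded by $a^{w+1}$. Average it over the first
\[
N_w=\big\lceil C(w+1)\,256^{-w}\xi^{-2}\log(n/\delta)\big\rceil
\]
copies. As $\lambda_0=16a$, Hoeffding's inequality bounds the failure probability by $\delta/(n\,128^{w+1})$. A union bound using~\eqref{eq:count} gives total failure probability at most $\delta$.

The number of copies is $\max_wN_w=O(\xi^{-2}\log(n/\delta))$. In the relevant range $256^{-w}\xi^{-2}\ge1$, so rounding up costs only a constant factor. The time is $n\sum_w\mathrm{poly}(w)\,64^{w}N_w=O(n\xi^{-2}\log(n/\delta))$.
\end{proof}

\section{Lieb--Robinson and short-time estimates}\label{app:LR}

For finite-range interactions, the Lieb--Robinson bound holds at every exponential rate~\cite{LR,HK}. If $X$ is supported on a set $\mathsf X$, and $Y$ is supported at distance at least $s$ from it, then for every $\mu\ge1$ and admissible $g$,
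\begin{equation}\label{eq:LR}
\|[X_g(t),Y]\|\le C_\mu|\mathsf X|\,\|X\|\,\|Y\|\,e^{C_\mu|t|-\mu s}.
\end{equation}
For a cut, let $W=G-G'$ and $W(z)=e^{izG'}We^{-izG'}$. Then
\begin{equation}\label{eq:ode}
\tfrac{\mathrm d}{\mathrm dz}u(z)=-iW(z)u(z),\qquad\tfrac{\mathrm d}{\mathrm dz}u(z)^{-1}=iu(z)^{-1}W(z).
\end{equation}
At real times $u$ is unitary, so Duhamel's formula gives
\begin{equation}\label{eq:ucomm}
\|[u(t),Y]\|\le\Big|\int_0^t\|[W(t'),Y]\|\rd t'\Big| .
\end{equation}
The admissible set is convex. To prove a Lipschitz bound for $d_\nu$, it therefore suffices to bound the derivative $\partial_v$ in directions with $|v_\gamma|\le e^{\nu|\gamma|}$.

\begin{proof}[Proof of Lemma~\ref{lem:LR}]
The constants in $K(t)$ may grow during the proof. Let $r\ge0$, and let $A$ be a Pauli string within distance $3r_0$ of a point $y\in\B_r$. By~\eqref{eq:LR}, $\|A_g(t)\|_{r,\mu}\le K(t)$. Moreover,
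\begin{equation}\label{eq:dA}
\partial_vA_g(t)=i\sum_\gamma v_\gamma\int_0^t\big[(P_\gamma)_g(t'),A_g(t)\big]\rd t'.
\end{equation}
There are $O(\ell+1)$ terms at distance $\ell$ from $y$, and they have $|v_\gamma|\le C_\nu e^{\nu(r+\ell)}$. Apply~\eqref{eq:LR} at the rate $\mu'=3(\mu+\nu)$. For such a term, the commutator in~\eqref{eq:dA} has norm at most $K(t)e^{-\mu'\ell}$. By the Leibniz rule, its tail at radius $r+s$ is also at most $K(t)e^{-\mu'(s-\ell)}$. Since $\max(\ell,s-\ell)\ge(s+\ell)/3$, that tail is at most $K(t)e^{-(\mu+\nu)(s+\ell)}$. Summing over $\ell$ gives $\|\partial_vA_g(t)\|_{r,\mu}\le K(t)e^{\nu r}$. The case $r=0$ is (A).

For (B), apply these bounds to the $O(r)$ terms of $W$. They give $\|W(t)\|_{r,\mu}\le rK(t)$ and $\|\partial_vW(t)\|_{r,\mu}\le rK(t)e^{\nu r}$. By~\eqref{eq:ucomm}, $\|u(t)\|_{r,\mu}\le rK(t)$. The norm is invariant under adjoints, so the same holds for $u(t)^{-1}$. Finally,
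\[
\partial_vu(t)=-i\int_0^tu(t)u(t')^{-1}\,\partial_vW(t')\,u(t')\rd t'
\]
has $\|\cdot\|_{r,\mu}$-norm at most $r^4K(t)e^{\nu r}$, and so does its adjoint. This proves (B).

For (C), the sum is at most $\sum_\ell C(\ell+1)\min(1,e^{C|t|-\ell})\le C(1+|t|)^2$. Inserting this in~\eqref{eq:dA} gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Expand $W(z)=\sum_j(iz)^j\,\mathrm{ad}_{G'}^j(W)/j!$ into nested commutators of terms. In a nonzero one, each term meets an earlier term. So at order $j$ there are at most $|\Sigma|\,C^{j+1}j!$ of them. Each is a Pauli string multiplied by a factor of modulus $2^j$ and by a monomial of degree $j+1$ in $g$. Every term fits in a square of $c_0=(r_0+1)^2$ points, so the string has $w_\Sigma\le c_0(j+1)$.

For small $\tau_\lambda$ the series converges geometrically, and $|W(z)|_{\Sigma,\lambda}\le C_\lambda|\Sigma|$. The Dyson series of~\eqref{eq:ode} gives (A). Item (B) follows from $u(t+is)=e^{itG'}u(is)e^{-itG}$.

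If $x\in\Sigma$, the monomials at order $j$ involve only terms with $|\gamma|\le|\Sigma|+r_0(j+1)$. For small $\tau_{\lambda,\nu}\le\tau_\lambda$, we therefore have $|\partial_vW(z)|_{\Sigma,\lambda}\le C_{\lambda,\nu}|\Sigma|e^{\nu|\Sigma|}$. Differentiating the Dyson series gives (C).
\end{proof}

\section{Classical subroutines}\label{app:classical}

We prove Lemma~\ref{lem:list}. Take $\lambda=256^{c_0/p}$, with $c_0=(r_0+1)^2$, and an integer $J\ge\max(\lambda/\tau_\lambda,2/\tau_1)$. In this appendix the constants $C$ may depend on $p$. For a cut whose deleted terms meet a connected set $\Sigma$, put $u_*=u(-i/J)$. Lemma~\ref{lem:short}(A) gives
\begin{equation}\label{eq:slice}
e^{-G/J}=e^{-G'/J}u_*,\qquad|u_*|_{\Sigma,\lambda}\le e^{C|\Sigma|}.
\end{equation}
For a $J$-tuple, write $w_\Sigma(\vec Q)=\sum_jw_\Sigma(Q_j)$. By~\eqref{eq:count},
\begin{equation}\label{eq:tuples}
\#\{\vec Q:w_\Sigma(\vec Q)\le w\}\le\binom{w+J}{J}64^{J|\Sigma|+w}\le128^{J|\Sigma|+w}.
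\end{equation}

\subsection{Proof of Lemma~\ref{lem:list}(A)}

Use the cut at radius $2R$, with $\Sigma=\Sigma_{2R}$. Let $\bar u$ be the part of the Pauli expansion of $u_*$ that is supported outside $\B_R$. It is the average of $Yu_*Y$ over Pauli strings $Y$ on $\B_R$, so $\|u_*-\bar u\|\le\max_Y\|[u_*,Y]\|$.

Consider the bounded analytic function $e^{-z^2}[u(z),Y]$ on the strip $-\tau_1\le\mathrm{Im}\,z\le0$. On the real axis its norm is at most $C_\mu e^{-2\mu R}$, by~\eqref{eq:LR} at the rate $2\mu+1$ and~\eqref{eq:ucomm}. On the lower edge its norm is at most $e^{CR}$, by Lemma~\ref{lem:short}(B). Since $1/J\le\tau_1/2$, Hadamard's three-lines theorem gives
\[
\|u_*-\bar u\|\le C_\mu e^{CR-\mu R}.
\]

In $e^{-G}=(e^{-G'/J}u_*)^J$, replace each $u_*$ by $\bar u$ and expand in Pauli strings. Discard the tuples with $w_\Sigma(\vec Q)>w_*:=\lceil\log_\lambda(1/\zeta)\rceil$. By~\eqref{eq:slice}, their coefficients have total modulus at most $e^{CR}\zeta$. H\"older's inequality and $Z_{g'}\le e^{CR}Z_g$ now give
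\[
\Big\|\rho_g-\sum_{\vec Q}c_{\vec Q}M_{\vec Q}(g')\Big\|_1\le e^{CR}\big(\zeta+C_\mu e^{-\mu R}\big),\qquad\sum_{\vec Q}|c_{\vec Q}|\le e^{CR}.
\]
Here the sum runs over $R$-distant tuples with $w_\Sigma(\vec Q)\le w_*$.

Each $M_{\vec Q}(g')$ is a tensor product across the boundary of $\B_{2R}$. Let $\vec Q_{\rm in}$ be the restriction of $\vec Q$ to $\B_{2R}$. By~\eqref{eq:Mderiv} applied to the outer factor,
\[
|\tr[M_{\vec Q}(g')X]|\le|\tr[M_{\vec Q_{\rm in}}(g^\circ)X]| .
\]
Restriction does not increase $w_\Sigma$. So we may let $\cL$ consist of all $R$-distant tuples supported in $\B_{2R}$ with $w_\Sigma\le w_*$. This list does not depend on $g$, and by~\eqref{eq:tuples} it can be written down in time $e^{CR}\zeta^{-p}$.\qed

\subsection{Proof of Lemma~\ref{lem:list}(B)}

For a rectangle $\mathsf D$, let $G_{\mathsf D}$ contain the terms inside it. Taking traces over its qubits, put
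\[
T_{\mathsf D}(\vec Q)=\tr\prod_{j=1}^J\big(e^{-G_{\mathsf D}/J}Q_j\big),\qquad Z_{\mathsf D}=\tr e^{-G_{\mathsf D}},
\]
so that $|T_{\mathsf D}(\vec Q)|\le Z_{\mathsf D}$. We show by recursion that, for every tuple and every $\zeta<1$, the number $T_{\mathsf D}(\vec Q)$ can be computed to error $\zeta Z_{\mathsf D}$ in time $K_{\mathsf D}\zeta^{-p}$. For a single point this is a calculation with matrices of size at most two, and $K_{\mathsf D}=C$.

Otherwise, let $\ell$ be the longer side of $\mathsf D$, and bisect that side to obtain $\mathsf D_1$ and $\mathsf D_2$. Cut the terms that meet both halves. They all meet a connected strip $\Sigma$ with $|\Sigma|\le r_0\ell$, and $Z_{\mathsf D_1}Z_{\mathsf D_2}\le e^{C\ell}Z_{\mathsf D}$.

\medskip\noindent\textbf{Computing the cut.} Let $\hat u$ be the Taylor polynomial of $u$ of order $m$, evaluated at $-i/J$. Since $1/J\le\tau_\lambda/\lambda$, Cauchy's estimate gives
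\[
|\hat u|_{\Sigma,\lambda}\le e^{C\ell},\qquad\|u_*-\hat u\|\le e^{C\ell}\lambda^{-m}.
\]
For a suitable $m\le C\ell+\log_\lambda(1/\zeta)$, replacing $u_*$ by $\hat u$ in all $J$ slices changes $T_{\mathsf D}(\vec Q)$ by at most $\zeta Z_{\mathsf D}/2$. The Taylor coefficients are generated from $I$ by iterating $X\mapsto[G',X]-XW$, and they involve only strings with $w_\Sigma\le c_0m$. By~\eqref{eq:count} and the choice of $\lambda$, computing $\hat u$ takes time $e^{C\ell}\zeta^{-p}$.

\medskip\noindent\textbf{Recursion.} Expanding the $J$ copies of $\hat u$ turns the approximation of $T_{\mathsf D}(\vec Q)$ into
\[
\sum_{\vec P}c_{\vec P}\,T_{\mathsf D_1}(\vec Q^{(1)})\,T_{\mathsf D_2}(\vec Q^{(2)}),\qquad\sum_{\vec P}|c_{\vec P}|\,\lambda^{w_\Sigma(\vec P)}\le e^{C\ell}.
\]
Here $Q_j^{(1)}\otimes Q_j^{(2)}$ equals $P_jQ_j$ up to a phase, which is absorbed in $c_{\vec P}$.

For a tuple with $w_\Sigma(\vec P)=w$, set $\zeta_w=\zeta\lambda^we^{-C'\ell}$. If $\zeta_w\ge1$, omit the tuple without listing it. Otherwise compute both factors recursively with precision parameter $\zeta_w$. In either case the error in the product is at most $3\zeta_wZ_{\mathsf D_1}Z_{\mathsf D_2}$. For a large enough constant $C'$, the total error is at most $\zeta Z_{\mathsf D}/2$.

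By~\eqref{eq:tuples} and $\lambda^p\ge256$, the time spent is at most
\[
\sum_{w\ge0}\mathrm{poly}(\ell,w)\,128^{J|\Sigma|+w}\,(K_{\mathsf D_1}+K_{\mathsf D_2})\,\zeta_w^{-p}\le e^{C\ell}\max(K_{\mathsf D_1},K_{\mathsf D_2})\,\zeta^{-p}.
\]
So we may take $K_{\mathsf D}=e^{C\ell}\max(K_{\mathsf D_1},K_{\mathsf D_2})$. Up to rounding, the longer side halves every two levels, and hence $K_{\B_{2R}}\le e^{CR}$.

Finally,
\[
\tr[M_{\vec Q}(g^\circ)P]=\frac{T_{\B_{2R}}(Q_1,\dots,Q_{J-1},Q_JP)}{T_{\B_{2R}}(I,\dots,I)} .
\]
Computing the numerator and the denominator with precision parameter $\zeta/4$ gives this ratio to error $\zeta$.\qed

\end{document}
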